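\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\cf}[2]{\langle #1\rangle_{#2}}
\newcommand{\Size}{\operatorname{Size}}
\newcommand{\App}{\mathcal{A}_{\mathbf{d}}(\mathbf{F})}
\newcommand{\True}{\textsf{True}}
\newcommand{\False}{\textsf{False}}
\newcommand{\inbox}[1]{\begin{center}\fbox{\begin{minipage}{0.93\linewidth}#1\end{minipage}}\end{center}}

\title{A Short Proof for the Certification\\ of Minimal Approximant Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $m\times n$ polynomial matrix and approximation orders of sum $D$.
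Giorgi and Neiger showed that, over a large enough field, a minimal approximant
basis of size $O(mD)$ can be verified from a constant certificate matrix by a
Monte Carlo algorithm in $O(mD+m^{\omega-1}(m+n))$ field operations. We give a
short proof of this theorem, with the same certificate. A lowest-term argument
replaces kernel and column bases, and one coefficient of a Laurent series vector
replaces the evaluation of truncated products. The resulting verifier draws two
elements from a finite set $S$, instead of $m+2$, and has one-sided error at most
$D/\#S$. When the row degrees or the column degrees of the basis have sum $O(D)$,
we also show that the certificate costs $O(m^{\omega-1}D)$ operations, which
removes a logarithmic factor for $n>m$.
\end{abstract}

\noindent\textbf{Keywords.} Approximant basis; certificate; Laurent series;
polynomial matrix; probabilistic verification.

\section{Introduction}

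\paragraph{Context.}
Let $\K$ be a field, let $\mat d=(d_1,\dots,d_n)$ be positive integers with sum
$D$, and let $\mat F\in\K[X]^{m\times n}$ have degree less than $d_j$ in column
$j$. We work with the matrix of Laurent polynomials
\[
  \mat H=\mat F\operatorname{diag}(X^{-d_1},\dots,X^{-d_n}),
\]
whose column $j$ involves only $X^{-d_j},\dots,X^{-1}$. The \emph{approximants}
of $\mat F$ at order $\mat d$ \cite{VB92,BL94} are the elements of the module
\[
  \App=\{\mat p\in\K[X]^{1\times m}\mid \mat p\mat H\text{ is polynomial}\}.
\]
A matrix $\mat P\in\K[X]^{m\times m}$ is an \emph{approximant basis} if its rows
form a basis of this module.

We count operations in $\K$, and fix $\omega\in(2,3]$ such that two $m\times m$
matrices can be multiplied in $O(m^\omega)$ operations. Minimal approximant
bases, defined below, can be computed in $O(m^{\omega-1}D)$ operations up to
logarithmic factors when $m\in O(D)$ \cite{JNSV16}. Giorgi and Neiger \cite{GN18}
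showed how to check the result faster if the prover also supplies the constant
coefficient of $\mat P\mat H$. Later work gave interactive protocols for many
other problems on polynomial matrices \cite{LNPRR21}, as well as verifiers for
polynomial products modulo sparse polynomials \cite{GGP23}. We know of no other
proof of the theorem of \cite{GN18}, and our aim is to give a simpler one.

\paragraph{Degrees, size, and standard facts.}
We write $\cf{\mat A}{k}$ for the coefficient of $X^k$ in a matrix $\mat A$ of
Laurent series, and $\mat A_{*,j}$ for its column $j$. The number of coefficients
in the dense representation of $\mat P=[p_{ij}]\in\K[X]^{m\times m}$ is
$\Size(\mat P)=m^2+\sum_{i,j}\max(0,\deg p_{ij})$.

Let $\mat s\in\mathbb Z^m$ be a \emph{shift}. If $\mat P$ has no zero row, set
\[
  r_i=\max_j\,(\deg p_{ij}+s_j),\qquad
  \mat L=\bigl[\cf{p_{ij}}{r_i-s_j}\bigr]_{i,j},\qquad
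  \Delta=\sum_i r_i-\sum_j s_j .
\]
Since $\deg p_{ij}\le r_i-s_j$, the Leibniz formula gives
\begin{equation}\label{eq:det}
  \det\mat P=\det(\mat L)\,X^\Delta+\text{terms of lower degree}.
\end{equation}
The matrix $\mat P$ is \emph{$\mat s$-reduced} if it has no zero row and $\mat L$
is invertible. An \emph{$\mat s$-minimal} basis is a basis that is
$\mat s$-reduced.

Our proofs use only the following three outside results.
\begin{itemize}
\item \emph{Smith form} \cite[Sec.~6.3]{Kai80}. If $\mat P$ is nonsingular, the
  quotient of $\K[X]^{1\times m}$ by the row module of $\mat P$ is isomorphic to
  $\prod_i\K[X]/(g_i)$, for monic polynomials $g_i$ whose product is
  $\det\mat P$ up to a nonzero constant.
\item \emph{Schwartz--Zippel lemma} \cite{DL78,Sch80,Zip79}. A nonzero polynomial
  of total degree at most $D$ vanishes with probability at most $D/\#S$ at a
  point whose coordinates are independent and uniform in a finite set
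  $S\subseteq\K$.
\item \emph{Fast elimination} \cite{IMH82}. For $N\ge m$, the rank of a matrix in
  $\K^{m\times N}$, and its determinant if $N=m$, can be computed in
  $O(m^{\omega-1}N)$ operations.
\end{itemize}

\paragraph{Problem and contribution.}
The verifier has to solve the following problem \cite[Problem~1]{GN18}.

\inbox{\textbf{Problem 1:} \textsc{Approximant basis certification}

\smallskip
\emph{Input:} $\mat d$, $\mat F$, $\mat s$ as above, a matrix
$\mat P\in\K[X]^{m\times m}$, and a certificate $\mat C\in\K^{m\times n}$.

\emph{Output:} whether the input is \emph{valid}, meaning that $\mat P$ is an
$\mat s$-minimal basis of $\App$ and $\mat C=\cf{\mat P\mat H}{0}$.}

\begin{theorem}\label{thm:main}
Let $S\subseteq\K$ be finite and nonempty. There is an algorithm for Problem~1
which draws two independent uniform elements of $S$ and performs
\[
  O\bigl(\Size(\mat P)+mD+m^{\omega-1}(m+n)\bigr)
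\]
operations in $\K$. On a valid input it always returns \True. On an invalid input
it returns \True{} with probability at most $D/\#S$.
\end{theorem}

This contains the main theorem of Giorgi and Neiger \cite[Thm.~1.1]{GN18}, which
allows $m+2$ random elements. Under their assumptions $\Size(\mat P)\in O(mD)$
and $\#S\ge2(D+1)$, the cost is $O(mD+m^{\omega-1}(m+n))$, the error probability
is less than $1/2$, and the answer \False{} is never wrong.

Their proof has two parts. The first characterizes approximant bases through
three lemmas built on kernel bases and column bases \cite[Lems.~2.2--2.4]{GN18}.
We keep their criterion, and prove it by looking at the lowest term of a Laurent
polynomial vector (Section~\ref{sec:certify}). The second is a separate algorithm
for truncated products \cite[Sec.~3]{GN18}, which projects on the left, reverses
the resulting polynomial vector, and evaluates each column at its own truncation
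order. We project $\mat H$ on the right instead. All truncation orders then sit
at the same exponent $0$, so the columns can be added together, and the analysis
reduces to one identity (Section~\ref{sec:product}).

The cost for the prover also has a short analysis
(Section~\ref{sec:certificate}).

\begin{theorem}\label{thm:certificate}
Let $\mat P\in\K[X]^{m\times m}$, and let $\sigma$ be either the sum of the
degrees of its nonzero rows or the sum of the degrees of its nonzero columns.
Then $\cf{\mat P\mat H}{0}$ can be computed deterministically in
$O(m^{\omega-1}(D+\sigma))$ operations in $\K$.
\end{theorem}

For $\sigma\in O(D)$ this is $O(m^{\omega-1}D)$. The bound in
\cite[Thm.~1.2]{GN18} also assumes $m\in O(D)$, and has an extra factor
$\log(n/m)$ when $n>m$.

\section{Certifying the basis}\label{sec:certify}

We first state the conditions to be tested, and then give the algorithm. The
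analysis of its last step is Lemma~\ref{lem:test}, whose proof does not depend on
this section. The criterion below is that of \cite[Thm.~2.1]{GN18}, with the
degree and the leading coefficient of the determinant made explicit.

\begin{theorem}\label{thm:criterion}
An input of Problem~1 is valid if and only if
\begin{enumerate}
\item[(i)] $\mat P$ is $\mat s$-reduced and $\Delta\le D$;
\item[(ii)] $[\mat P(0)\;\;\mat C]$ has rank $m$;
\item[(iii)] $\det\mat P=\det(\mat L)X^\Delta$;
\item[(iv)] $\cf{\mat P\mat H-\mat C}{k}=\mat 0$ for all $k\le0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (iv) says that the rows of $\mat P$ are approximants and that
$\mat C=\cf{\mat P\mat H}{0}$. In both directions we may therefore assume that
(iv) holds and that $\mat P$ is $\mat s$-reduced, hence nonsingular by
\eqref{eq:det}. Then $\mat M=[\mat P\;\;\mat P\mat H]$ is polynomial, with
$\mat M(0)=[\mat P(0)\;\;\mat C]$. For $\mat v\in\K(X)^{1\times m}$, the vector
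$\mat v\mat P$ is an approximant exactly when $\mat v\mat M$ is polynomial. So
$\mat P$ is a basis if and only if, for all such $\mat v$,
\begin{equation}\label{eq:basis}
  \mat v\mat M\text{ is polynomial}\;\Longrightarrow\;\mat v\text{ is polynomial}.
\end{equation}

Assume (ii) and (iii), and let $\mat v\ne\mat 0$ be such that $\mat v\mat M$ is
polynomial. By (iii), the entries of
$\mat v=(\mat v\mat P)\operatorname{adj}(\mat P)/\det\mat P$ are Laurent
polynomials. Let $\mat uX^e$ be the lowest term of $\mat v$, with
$\mat u\in\K^{1\times m}$ nonzero. Then $\cf{\mat v\mat M}{e}=\mat u\mat M(0)$ is
nonzero by (ii). Hence $e\ge0$, which proves \eqref{eq:basis}.

Conversely, assume that $\mat P$ is a basis. If $\mat u\in\K^{1\times m}$ and
$\mat u\mat M(0)=\mat 0$, then $X^{-1}\mat u\mat M$ is polynomial, so
$\mat u=\mat 0$ by \eqref{eq:basis}. This is (ii). Next, the map
$\mat p\mapsto\mat p\mat F$ embeds $\K[X]^{1\times m}/\App$ into
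$\prod_j\K[X]/(X^{d_j})$, which has dimension $D$ and is annihilated by $X^D$.
The Smith factors $g_i$ of $\mat P$ are thus powers of $X$ whose degrees sum to
at most $D$. By \eqref{eq:det}, this gives (iii) and $\Delta\le D$.
\end{proof}

The link between \eqref{eq:basis} and the rank of $\mat M$ modulo irreducible
polynomials is classical; see Forney \cite{For75}. The argument above is the case
of the irreducible polynomial $X$.

Algorithm~1 checks the four conditions in order, with the convention $0^0=1$.

\inbox{\textbf{Algorithm 1:} \textsc{VerifyBasis}

\smallskip
\emph{Input:} an input of Problem~1 and a finite nonempty set $S\subseteq\K$.

\emph{Output:} \True{} or \False.
\begin{enumerate}
\item If $\mat P$ has a zero row, or $\det\mat L=0$, or $\Delta>D$, return \False.
\item If $[\mat P(0)\;\;\mat C]$ has rank less than $m$, return \False.
\item Draw $\alpha,\beta$ independently and uniformly from $S$.\\
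  If $\det\mat P(\alpha)\ne\det(\mat L)\alpha^\Delta$, return \False.
\item Set $\mat b=(1,\beta,\dots,\beta^{n-1})^{\mathsf T}$ and expand
  $\mat w=\mat H\mat b/(1-\alpha X)$ up to the term in $X^0$.\\
  Return \True{} if $\cf{\mat P\mat w}{0}=\mat C\mat b$, and \False{} otherwise.
\end{enumerate}}

\begin{proposition}
Algorithm~1 has the properties stated in Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
A valid input passes every step, by Theorem~\ref{thm:criterion} and
Lemma~\ref{lem:test}. For an invalid input, consider the first of the conditions
(i)--(iv) that fails. It does not depend on $\alpha$ and $\beta$, and the answer
\True{} requires passing the corresponding step. For (i) or (ii), this is
impossible. For (iii), it requires $\alpha$ to be a root of the nonzero
polynomial $\det\mat P-\det(\mat L)X^\Delta$, whose degree is less than
$\Delta\le D$; this has probability less than $D/\#S$. For (iv), the probability
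is at most $D/\#S$ by Lemma~\ref{lem:test}.

The rank and the two determinants cost $O(m^{\omega-1}(m+n))$ operations.
Computing $\mat P(\alpha)$ by Horner's rule and computing $\alpha^\Delta$ cost
$O(\Size(\mat P)+D)$. Step~4 costs $O(\Size(\mat P)+mD)$ by Lemma~\ref{lem:test}.
\end{proof}

\begin{remark}
The comparison $\Delta\le D$ is absent from \cite[Algorithm~1]{GN18}, although
the error analysis there uses it. It must be tested, since $\mat P$ is not yet
known to be a basis. To see this, let $\#S=2(D+1)$,
$T=(S\cup\{1\})\setminus\{0\}$, $m=\#T+1$, and $g=X^m+\prod_{a\in T}(X-a)$. Take
$\mat F$, $\mat C$, $\mat s$ zero and $\mat P=X\mat I_m-\mat A$, where $\mat A$
is the companion matrix of $g$. Then $\mat P$ is reduced, of size
$m^2+m\in O(mD)$, and satisfies (ii) and (iv). Moreover
$\det\mat P(\alpha)=\alpha^m$ for all $\alpha\in T$. Yet $\mat P$ is not a basis
of $\App=\K[X]^{1\times m}$. Adding the comparison closes this gap without any
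field operation.
\end{remark}

\section{Verifying the truncated product}\label{sec:product}

We now analyze Step~4. Projecting a matrix identity onto a random vector is due
to Freivalds \cite{Fre79}. The choice of a vector of powers is due to Kimbrel and
Sinha \cite{KS93}, and is suggested for the left projection in
\cite[Sec.~5]{GN18}. Division by $1-\alpha X$ is a generating series form of
Giorgi's recurrence for Toeplitz matrices \cite{Gio18}, which is also used in
\cite[Sec.~3]{GN18}.

\begin{lemma}\label{lem:test}
Let $\mat P\in\K[X]^{m\times m}$ and $\mat C\in\K^{m\times n}$. Let
$\alpha,\beta$ be independent and uniform in $S$, and set
$\mat b=(1,\beta,\dots,\beta^{n-1})^{\mathsf T}$ and
$\mat w=\mat H\mat b\sum_{k\ge0}\alpha^kX^k$. The equality
$\cf{\mat P\mat w}{0}=\mat C\mat b$ always holds if
$\cf{\mat P\mat H-\mat C}{k}=\mat 0$ for all $k\le0$, and holds with probability
at most $D/\#S$ otherwise. It can be tested in $O(\Size(\mat P)+mD)$ operations.
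\end{lemma}

\begin{proof}
Let $\mat E=\mat P\mat H-\mat C$. Its column $j$ has no term of degree less than
$-d_j$, so
\begin{equation}\label{eq:test}
  \cf{\mat P\mat w}{0}-\mat C\mat b
  =\sum_{k\ge0}\alpha^k\cf{\mat E}{-k}\,\mat b
  =\sum_{j=1}^{n}\sum_{k=0}^{d_j}\alpha^k\beta^{j-1}\cf{\mat E_{*,j}}{-k}.
\end{equation}
View the right-hand side as a vector of polynomials in $\alpha,\beta$. The
monomials are distinct, so this vector is identically zero exactly when $\mat E$
has no term of degree at most $0$. Its total degree is at most
$\max_j(d_j+j-1)\le D$, because every order is at least $1$. If it is nonzero,
the Schwartz--Zippel lemma applied to a nonzero entry gives the probability
bound.

The matrix $\mat H$ has $mD$ coefficients and $n\le D$, so $\mat b$,
$\mat H\mat b$ and $\mat C\mat b$ cost $O(mD)$ operations. We have
$\cf{\mat w}{k}=\mat 0$ for $k<-D$, and the recurrence
\[
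  \cf{\mat w}{k}=\cf{\mat H\mat b}{k}+\alpha\cf{\mat w}{k-1}
  \qquad(-D\le k\le0)
\]
also costs $O(mD)$. Finally, in
$\cf{\mat P\mat w}{0}=\sum_{k\ge0}\cf{\mat P}{k}\cf{\mat w}{-k}$, each stored
coefficient of $\mat P$ accounts for at most one multiplication and one addition.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Computing the certificate}\label{sec:certificate}

The method is that of \cite[Sec.~4]{GN18}: evaluate
\begin{equation}\label{eq:certificate}
  \cf{\mat P\mat H}{0}=\sum_{k=1}^{\max(\mat d)}\cf{\mat P}{k}\cf{\mat H}{-k}
\end{equation}
while skipping the rows and columns known to be zero. Only the cost analysis
changes.

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
For $1\le k\le\max(\mat d)$, let $n_k$ be the number of indices $j$ with
$d_j\ge k$. Let $m_k$ be the number of rows of $\mat P$ of degree at least $k$,
or the number of such columns if $\sigma$ refers to columns. Then $t_k=m_k+n_k$
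is positive and $\sum_kt_k\le\sigma+D$. It is thus enough to handle the term $k$
of \eqref{eq:certificate} in $O(m^{\omega-1}t_k)$ operations.

Only $n_k$ columns of $\cf{\mat H}{-k}$, and only $m_k$ rows or columns of
$\cf{\mat P}{k}$, can be nonzero. The product therefore reduces to one of format
$m_k\times m$ by $m\times n_k$, or $m\times m_k$ by $m_k\times n_k$. If
$t_k\le m$, it splits into at most $\lceil m/t_k\rceil$ square products of size
$t_k$, for a cost in $O(m\,t_k^{\omega-1})\subseteq O(m^{\omega-1}t_k)$. If
$t_k>m$, it splits into at most $\lceil t_k/m\rceil$ square products of size $m$,
again for a cost in $O(m^{\omega-1}t_k)$. Adding the result to the running sum
takes at most $mn_k$ operations.
\end{proof}

\section{Perspectives}

At the price of one more coefficient, the verifier needs only the random element
$\alpha$. In Step~4, take $\mat b=(\alpha^{e_1},\dots,\alpha^{e_n})^{\mathsf T}$
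with $e_j=d_1+\dots+d_{j-1}$, and require $\cf{\mat P\mat w}{-1}=\mat 0$ as well
as $\cf{\mat P\mat w}{0}=\mat C\mat b$. Both equalities hold under (iv), and the
cost bound is unchanged. With $\mat E=\mat P\mat H-\mat C$, we have
\[
  \cf{\mat P\mat w}{-1}
  =\sum_{j=1}^n\sum_{k=0}^{d_j-1}\alpha^{e_j+k}\cf{\mat E_{*,j}}{-1-k},
\]
where each exponent $0,\dots,D-1$ occurs once. This polynomial in $\alpha$ is
nonzero unless $\mat E$ is polynomial in $X$. In the latter case,
$\cf{\mat P\mat w}{0}-\mat C\mat b=\sum_j\alpha^{e_j}\cf{\mat E_{*,j}}{0}$ has
degree less than $D$ in $\alpha$, and is nonzero unless (iv) holds. The
polynomial tested in Step~3 also has degree less than $D$. An invalid input is
therefore accepted for at most $D-1$ values of $\alpha$.

As in \cite{GN18}, the term $m^{\omega-1}(m+n)$ comes only from ranks and
determinants over $\K$. We leave open whether a non-interactive certificate can
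remove it.

\end{document}
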